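# The Privacy of Noisy SIGNSGD Is Simpler to Prove Than You (Might) Think

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy SIGNSGD adds Gaussian noise to a clipped gradient and releases one sign per coordinate. The main theorem of Jin & Dai (2025) asserts that, for any two inputs, the tradeoff function of this mechanism tends to a Gaussian one as the dimension grows, with a privacy parameter $\sqrt{\pi/2}$ times smaller than that of the Gaussian mechanism. For unrestricted inputs this assertion is false, as a one-coordinate example shows. We give a short proof of it for every sequence of inputs for which it is true, including the one analyzed by Jin and Dai. The proof rests on one Taylor expansion and invokes no central limit theorem. We also prove their scalar theorem at full strength in a few lines. Finally, we show that the same amplification constant is valid for all inputs, in every dimension, under concentrated differential privacy.

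## 1. Introduction

Workers in distributed learning need messages that are cheap to send and reveal little about their data. SIGNSGD (Bernstein et al., 2018) meets the first need with one bit per coordinate. Noisy SIGNSGD (Chen et al., 2020) perturbs the gradient before taking signs, and so inherits the differential privacy (DP) of the Gaussian mechanism.

Jin & Dai (2025) ask how much more privacy the signs provide. Their Theorem 1 gives the tradeoff function of a single noisy sign. Their main result, Theorem 2, is a Gaussian limit for $d$ signs and is the source of the factor $\sqrt{\pi/2}$. Its proof first reduces to one pair of inputs. It then applies the Lyapunov central limit theorem under each hypothesis, matches the two variances, and computes the means and variance of the privacy loss.

The reduction is invalid, so **the vector theorem cannot be proved exactly as printed**. The remaining steps can be avoided by working with the likelihood ratio instead of its logarithm, because each factor of the ratio has mean exactly one. Our contributions are as follows.

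- We prove the scalar theorem from two pointwise inequalities, without its monotonicity hypothesis (Theorem 1).
- We give a counterexample to the unrestricted vector theorem (Proposition 1). We then give a short proof, with the stated bound, for inputs whose coordinatewise differences tend to zero uniformly (Theorem 2). The hypotheses are necessary (Theorem 3), so no true instance of the original statement is lost.
- We prove a sharp Rényi divergence bound that has the same constant and covers all inputs in all dimensions (Theorem 4).

## 2. Related Work

**Privacy of Sign-based Compression:** Hu et al. (2024) compute the Fisher information of a noisy sign, which is the function $J$ below, and study data-dependent privacy amplification. Guo et al. (2023) bound Rényi divergence by Fisher information for mechanisms whose natural parameter is affine in the input. The Gaussian sign is not of that form. Jang et al. (2024) study signs with logistic noise.

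The closest work is Jin & Dai (2025). The constant $\sqrt{\pi/2}$, and the Gaussian limit for opposite constant vectors, are theirs. We do not revisit their optimization results.

**Limits of Tradeoff Functions:** Dong et al. (2022) introduce $f$-DP and prove a central limit theorem for products of symmetric tradeoff functions. That theorem handles opposite constant vectors, but it contains the whole limiting argument, and we do not use it.

Our tools are classical. Moments of the likelihood ratio form the Hellinger transform of Le Cam's theory (Le Cam, 1986; Torgersen, 1991), a theory that Pandey et al. (2025) apply to $f$-DP. Zhu et al. (2022) use characteristic functions for privacy accounting. The passage from quantile functions to tradeoff functions also appears in Ertan & van Dijk (2026), after an application of the Lindeberg–Feller theorem. Our converse borrows the idea of zero-free transforms from Cramér's decomposition theorem (Cramér, 1936).

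**Elementary Inequalities:** The proof of Theorem 1 is the testing interpretation of pure DP (Wasserman & Zhou, 2010; Kairouz et al., 2015). Lemma 1 is due to Williams (1946) and Pólya (1949). The Hölder step in Theorem 4 is the weak triangle inequality for Rényi divergence (Bun & Steinke, 2016; Mironov, 2017).

## 3. Problem Setup and Preliminaries

### 3.1. Problem Setup

Fix $C,\sigma>0$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The G-NoisySign compressor maps $x\in\mathbb R^d$ to $\operatorname{sign}(x+n)$, where $n\sim\mathcal N(0,\sigma^2I)$.

For each $d$, take inputs $x,x'\in\mathbb R^d$ with $\|x\|_2,\|x'\|_2\le C$, and let $P,Q$ be the laws of their outputs. We usually suppress the dependence on $d$. Write

$$
r=\frac C\sigma,\qquad a=\frac x\sigma,\qquad b=\frac{x'}\sigma,\qquad p_i=\Phi(a_i),\qquad q_i=\Phi(b_i).
$$

The signs are independent, and the $i$-th equals $+1$ with probability $p_i$ under $P$ and $q_i$ under $Q$. These probabilities lie in $[\eta,1-\eta]$, where $\eta=\Phi(-r)>0$.

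### 3.2. $f$-Differential Privacy

The tradeoff function of $(P,Q)$ is

$$
f_d(\alpha)=\inf\{\mathbb E_Q[1-\psi]:\ 0\le\psi\le1,\ \mathbb E_P\psi\le\alpha\}.
$$

A mechanism is $f$-DP if the tradeoff function of every pair of inputs is at least $f$. It is $\mu$-GDP if this holds for $f=G_\mu$, where $G_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$.

Let $\Lambda=Q/P$, and let $\lambda_d$ be the quantile function of $\Lambda$ under $P$. We are minimizing $\mathbb E_P[(1-\psi)\Lambda]$ subject to $\mathbb E_P[1-\psi]\ge1-\alpha$. The best choice puts this mass on the smallest values of $\Lambda$, so

$$
f_d(\alpha)=\int_0^{1-\alpha}\lambda_d(u)\,du. \tag{1}
$$

The substitution $u=\Phi(t)$ gives the corresponding Gaussian formula:

$$
G_\mu(\alpha)=\int_0^{1-\alpha}\lambda(u)\,du,\qquad \lambda(u)=e^{\mu\Phi^{-1}(u)-\mu^2/2}. \tag{2}
$$

We use one textbook fact about weak convergence. If characteristic functions converge pointwise to that of a random variable $Y$, then the quantile functions converge wherever that of $Y$ is continuous (Billingsley, 1995, Theorem 26.3 and the proof of Theorem 25.6).

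### 3.3. A Gaussian Inequality

**Lemma 1** (Williams, Pólya). *For every real $t$, $\;4\Phi(t)\Phi(-t)\ge e^{-2t^2/\pi}$.*

*Proof.* The left side equals $1-(2\Phi(t)-1)^2$, the standard planar Gaussian mass outside the centered square of side $2|t|$. The right side is the mass outside the centered disc of the same area. The disc holds at least as much mass as the square because the density decreases with the radius. ∎

## 4. Differential Privacy of Noisy SIGNSGD

### 4.1. The Scalar Case

A generic sign-based compressor outputs $z\in\{-1,+1\}$ with a probability $p_z(x)\in[p_{\min},p_{\max}]$. We take $p_{\min}>0$, since the guarantee is otherwise trivial.

**Theorem 1.** *If $p_{\min}+p_{\max}=1$, the compressor is $f$-DP with*

$$
f(\alpha)=\begin{cases}1-\dfrac{p_{\max}}{p_{\min}}\,\alpha,&0\le\alpha\le p_{\min},\\[2mm] \dfrac{p_{\min}}{p_{\max}}\,(1-\alpha),&p_{\min}\le\alpha\le1.\end{cases} \tag{3}
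$$

*If $p_{+1}(x)=p_{\min}$ and $p_{+1}(x')=p_{\max}$, then $f$ is the exact tradeoff function of this pair.*

*Proof.* Let $K=p_{\max}/p_{\min}$. Any two output laws satisfy $Q\le KP$ and $P\le KQ$ pointwise. Sum the first inequality against a test $\psi$ and the second against $1-\psi$. The errors $\alpha,\beta$ of the test then satisfy $1-\beta\le K\alpha$ and $1-\alpha\le K\beta$, which gives (3). For the extreme pair, the tests $0$, $\mathbf 1_{\{z=+1\}}$ and $1$ attain the three vertices of (3), and their mixtures attain the rest. ∎

### 4.2. An Obstruction to Privacy Amplification

Theorem 2 of Jin & Dai (2025) asserts that, for any inputs of norm at most $C$, one has $f_d\to G_\mu$, where $\mu=\lim\mu_d$ and

$$
\mu_d\le B_d:=\frac{2C}{\sigma\sqrt{2\pi\,\Phi\!\left(\frac{C}{\sqrt d\,\sigma}\right)\Phi\!\left(-\frac{C}{\sqrt d\,\sigma}\right)}}. \tag{4}
$$

Since $\Phi(t)\Phi(-t)\le1/4$, with equality at $0$, the bounds $B_d$ converge from above to

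$$
\mu_*:=\sqrt{\frac2\pi}\cdot\frac{2C}{\sigma}.
$$

**Proposition 1.** *For $x'=-x=(C,0,\dots,0)$, the functions $f_d$ converge to no $G_\mu$. Moreover, in every dimension, the least $\mu$ for which G-NoisySign is $\mu$-GDP is $2C/\sigma$.*

*Proof.* Under both hypotheses the last $d-1$ signs are fair coins independent of the first. Hence, for every $d$, $f_d$ is the curve (3) with $p_{\min}=\eta$. This curve has a corner at $\eta$, whereas $G_\mu$ is smooth there. Also,

$$
f_d(\eta)=\Phi(-r),\qquad G_\mu(\eta)=\Phi(r-\mu),
$$

so $f_d\ge G_\mu$ forces $\mu\ge2r$. Conversely, the compressor post-processes the Gaussian mechanism, which is $2r$-GDP. ∎

**Remark 1.** Take $C=\sigma$. An adversary who reads the first sign has both error rates equal to $\Phi(-1)\approx0.159$. At that type I error, (4) would promise a limiting type II error of at least $\Phi(1-\mu_*)\approx0.276$. The original proof fails where it treats the *flat pair* $x'=-x=\frac C{\sqrt d}\mathbf 1$ as the worst case. That pair does not minimize the tradeoff function.

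### 4.3. The Vector Case

Define

$$
J(t)=\frac{\varphi(t)^2}{\Phi(t)\Phi(-t)},\qquad \mu_d^2=\sum_{i=1}^dJ(a_i)(b_i-a_i)^2 .
$$

**Theorem 2.** *For all inputs of norm at most $C$,*

$$
\mu_d\le\sqrt{\frac2\pi}\,\frac{\|x-x'\|_2}{\sigma}\le\mu_*\le B_d. \tag{5}
$$

*If $\|x-x'\|_\infty\to0$ and $\mu_d\to\mu$, then $f_d\to G_\mu$ uniformly on $[0,1]$.*

*Proof.* Lemma 1 gives $J(t)\le\frac2\pi e^{-t^2+2t^2/\pi}\le\frac2\pi$, which proves (5).

Let $\delta=\|b-a\|_\infty\to0$. Write $\Lambda=\prod_i(1+\xi_i)$, where $\xi_i$ equals $\frac{q_i-p_i}{p_i}$ if the $i$-th sign is $+1$ and $-\frac{q_i-p_i}{1-p_i}$ otherwise. Under $P$, the $\xi_i$ are independent, centered and bounded by $\delta/\eta$. By the mean value theorem on $[-r,r]$, their variances satisfy, uniformly in $i$,

$$
v_i=\frac{(q_i-p_i)^2}{p_i(1-p_i)}=J(a_i)(b_i-a_i)^2\,(1+O(\delta)).
$$

Thus $\sum_iv_i\to\mu^2$ and $\max_iv_i\to0$. For fixed $s\in\mathbb C$, expanding $(1+\xi_i)^s$ to second order gives

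$$
\mathbb E_P\Lambda^s=\prod_{i=1}^d\Big(1+\frac{s(s-1)}2\,v_i+O(\delta v_i)\Big)\longrightarrow e^{s(s-1)\mu^2/2}. \tag{6}
$$

For imaginary $s$, this says that the characteristic function of $\log\Lambda$ tends to that of $\mathcal N(-\mu^2/2,\mu^2)$. Hence $\lambda_d\to\lambda$ on $(0,1)$. Both functions are nonnegative with integral one, so (1), (2) and dominated convergence give

$$
\sup_\alpha|f_d(\alpha)-G_\mu(\alpha)|\le\int_0^1|\lambda_d-\lambda|=2\int_0^1(\lambda-\lambda_d)_+\longrightarrow0.\qquad∎
$$

**Remark 2.** The flat pair has $\|x-x'\|_\infty=2C/\sqrt d$ and $\mu_d=e^{-r^2/(2d)}B_d\to\mu_*$. Theorem 2 therefore gives $f_d\to G_{\mu_*}$, the limit computed by Jin and Dai. Their finite-$d$ parameter for this pair is $(\sum_iv_i)^{1/2}$. It has the same limit, and it is also at most $B_d$ because $\varphi\le1/\sqrt{2\pi}$.

Neither hypothesis of Theorem 2 can be weakened.

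**Theorem 3.** *If $f_d\to G_\mu$ pointwise for some $\mu\in[0,\infty)$, then $\|x-x'\|_\infty\to0$ and $\mu_d\to\mu$.*

*Sketch of Proof.* A coordinate whose difference stays away from zero forces $s\mapsto\mathbb E_P\Lambda^s$ to vanish somewhere in a fixed disc. The Gaussian limit $e^{s(s-1)\mu^2/2}$ has no zeros. Appendix A.1 contains the full argument.

## 5. Privacy Amplification for All Inputs

Jin and Dai infer from their vector theorem that taking signs permits $\pi/2$ times as many training rounds. Proposition 1 removes the per-round GDP guarantee behind this inference. The gain can nevertheless be proved with Rényi divergence.

For $s>1$, let $D_s(Q\|P)=\frac1{s-1}\log\mathbb E_P\Lambda^s$. A mechanism is $\rho$-zero-concentrated DP ($\rho$-zCDP) if $D_s(Q\|P)\le\rho s$ for all $s>1$ and all input pairs.

**Theorem 4.** *For every $d$, every $s>1$ and all inputs of norm at most $C$,*

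$$
D_s(Q\|P)\le\frac{2s}{\pi}\cdot\frac{\|x\|_2^2+\|x'\|_2^2}{\sigma^2}\le\frac{s\mu_*^2}{2}. \tag{7}
$$

*Thus G-NoisySign is $\frac{4C^2}{\pi\sigma^2}$-zCDP. For each $s$, the value $s\mu_*^2/2$ is the smallest bound valid for all such inputs in all dimensions.*

*Sketch of Proof.* Hölder's inequality compares both output laws with fair coins, and Lemma 1 bounds the resulting moments. Sharpness follows from (6). Appendix A.2 contains the full argument.

**Remark 3.** On the same ball of inputs, the optimal zCDP parameter of the Gaussian mechanism is $2C^2/\sigma^2$. Since zCDP parameters add under adaptive composition (Bun & Steinke, 2016), a fixed zCDP budget allows $\pi/2$ times as many rounds of G-NoisySign at the same noise level. As in the original comparison, the sensitivity here is the diameter $2C$ of the ball.

## 6. Conclusion

The Gaussian limit for Noisy SIGNSGD follows from the single product formula (6). It holds exactly when $\mu_d$ converges and the largest coordinate of $x-x'$ tends to zero in absolute value. Over the whole clipping ball, taking signs leaves the optimal GDP parameter unchanged and multiplies the optimal dimension-free zCDP parameter by $2/\pi$.

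## A. Proofs

The proofs of Theorems 1 and 2 do not depend on this appendix.

### A.1. Proof of Theorem 3

Keep the notation $\xi_i,v_i$ from Section 4.3, and put

$$
H_d(s)=\mathbb E_P\Lambda^s=\int_0^1\lambda_d(u)^s\,du .
$$

*The quantile functions converge.* By (1), (2) and the hypothesis, $\int_I\lambda_d\to\int_I\lambda$ for every interval $I\subset(0,1)$. Since $\lambda_d$ is nondecreasing, for $u\in(0,1)$ and small $h>0$,

$$
\frac1h\int_{u-h}^u\lambda_d\le\lambda_d(u)\le\frac1h\int_u^{u+h}\lambda_d .
$$

Letting $d\to\infty$ and then $h\to0$ gives $\lambda_d(u)\to\lambda(u)$.

*The moments converge.* Fix a real $k$. Because $1+\xi_i\in[\eta,1/\eta]$, Taylor's theorem gives $(1+\xi_i)^k\le1+k\xi_i+A\xi_i^2$ for some $A=A(k,\eta)\ge0$. Also $\sum_iv_i\le\|b-a\|_2^2/\eta^2\le4r^2/\eta^2$. Therefore

$$
H_d(k)\le\prod_i(1+Av_i)\le e^{4Ar^2/\eta^2}.
$$

Now let $s_d\to s$ in $\mathbb C$, and set $k=2\sup_d|s_d|$. The functions $\lambda_d^{s_d}$ converge pointwise to $\lambda^s$. Since $|\lambda_d^{s_d}|^2\le\lambda_d^k+\lambda_d^{-k}$, they are bounded in $L^2(0,1)$ and hence uniformly integrable. It follows that

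$$
H_d(s_d)\longrightarrow\int_0^1\lambda^s=e^{s(s-1)\mu^2/2}\ne0. \tag{8}
$$

The same reasoning applies along any subsequence of dimensions.

*A large coordinate produces a zero.* Suppose that, along a subsequence, some coordinate $j=j(d)$ satisfies $|b_j-a_j|\ge\varepsilon>0$. Put

$$
w_d=\log\frac{q_j}{1-q_j}-\log\frac{p_j}{1-p_j}.
$$

Then $|w_d|\ge4|q_j-p_j|\ge4\varphi(r)\varepsilon$. The $j$-th factor of the product $H_d(s)$ is

$$
\mathbb E_P(1+\xi_j)^s=\Big(\frac{1-q_j}{1-p_j}\Big)^s\big(p_je^{sw_d}+1-p_j\big),
$$

and it vanishes at

$$
s_d=\frac1{w_d}\Big(\log\frac{1-p_j}{p_j}+\pi\sqrt{-1}\Big).
$$

These points are bounded because $p_j\in[\eta,1-\eta]$. A convergent subsequence of them contradicts (8). Hence $\|x-x'\|_\infty\to0$.

*The parameters converge.* By (5), the sequence $\mu_d$ is bounded. If a subsequence tends to $\nu$, the proof of Theorem 2 along that subsequence gives $G_\nu=G_\mu$. Evaluating at $\alpha=1/2$ gives $\nu=\mu$. Thus $\mu_d\to\mu$. ∎

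### A.2. Proof of Theorem 4

Rényi divergence adds over independent coordinates, so it suffices to prove the first inequality in (7) for $d=1$.

Let $U$ be the uniform law on $\{-1,+1\}$. For the normalized input $t$, the density of the output with respect to $U$ is

$$
g_t(z)=2\Phi(tz)=\frac{e^{\theta z}}{\cosh\theta},\qquad\text{where }\tanh\theta=2\Phi(t)-1 .
$$

Since $\cosh^{-2}\theta=4\Phi(t)\Phi(-t)$, Lemma 1 says that $\log\cosh\theta\le t^2/\pi$.

For $k\ge1$ and $y\ge0$, concavity gives $\tanh(ky)\le k\tanh y$. Integrating, and using that $\cosh$ is even, we obtain $\log\cosh(k\theta)\le k^2\log\cosh\theta$ whenever $|k|\ge1$. For such $k$ we have $k(k-1)\ge0$, so

$$
\log\mathbb E_Ug_t^k=\log\cosh(k\theta)-k\log\cosh\theta\le\frac{k(k-1)\,t^2}{\pi}. \tag{9}
$$

Take $k=2s-1>1$, so that $\frac sk+\frac{s-1}k=1$. Hölder's inequality, followed by (9) at $k$ and at $-k$, gives

$$
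\begin{aligned}
\log\mathbb E_P\Lambda^s=\log\mathbb E_U\big[g_b^s\,g_a^{1-s}\big]
&\le\frac sk\log\mathbb E_Ug_b^k+\frac{s-1}k\log\mathbb E_Ug_a^{-k}\\
&\le\frac{s(k-1)b^2+(s-1)(k+1)a^2}{\pi}\\
&=\frac{2s(s-1)}\pi\,(a^2+b^2).
\end{aligned}
$$

Dividing by $s-1$ proves the first inequality in (7). The second follows from $\mu_*^2=8C^2/(\pi\sigma^2)$.

For the flat pair, (6) and Remark 2 give $D_s(Q\|P)\to s\mu_*^2/2$ for each $s>1$. This proves sharpness. ∎
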